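# Statistical and Computational Limits of Competing with a Fitted Policy in Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2021) train the reward model of a stochastic contextual bandit by SGD and show that its actions converge to the greedy policy of a local minimizer of the full-feedback loss. We determine how small the regret against this *fitted policy* can be. If the fitted model has margin exponent $\theta$, the minimax regret is $\tilde\Theta(T^{2/(4+\theta)})$, which is below $\sqrt T$ although the bounded rewards are otherwise arbitrary. For two actions, a linear model and $n$-dimensional Gaussian contexts, the minimax regret is $\tilde\Theta(n^{3/5}T^{2/5})$. On the same problem, assuming sub-exponential hardness of learning with errors, the optimal regret of polynomial-time algorithms is $\tilde\Theta(n^{1/3}T^{2/3})$. Thus no efficient adaptive exploration improves on explore-then-commit by more than logarithmic factors. Both Gaussian lower bounds extend to realizable models with a strict saddle loss.

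## Introduction

In a stochastic contextual bandit (SCB), an agent plays $T$ rounds. In round $t$ it sees an independent context $d_t\sim\mathcal D$, chooses an action $a_t\in\{1,\dots,K\}$, and receives a reward $r_t\in[0,1]$ with mean $\mu_{a_t}(d_t)$. Practical agents predict the rewards with a model $f(d;x)$, such as a deep neural network (DNN), and train $x$ by gradient methods. Such training can only be expected to find a local minimizer, which suggests the following benchmark.

**Definition 1 (Fitted Policy).** The full-feedback objective is
$$F(x)=\mathbb E\sum_{a=1}^K\big(f_a(d;x)-r_{d,a}\big)^2,$$
where $r_{d,a}$ is the reward of action $a$ at context $d$. Let $\pi_x(d)=\arg\max_a f_a(d;x)$. The fitted policy at a local minimizer $x^l$ of $F$ is $\pi^l=\pi_{x^l}$.

We study the regret against this policy,
$$R_T=\mathbb E\sum_{t=1}^T\big[\mu_{\pi^l(d_t)}(d_t)-\mu_{a_t}(d_t)\big].$$

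Zhu et al. (2021) use the fitted policy as the target of their algorithm SSGD-SCB, which combines inverse propensity scoring (IPS), stage-wise SGD and adaptive exploration. With their recommended parameters, their Theorem 2 bounds the number of rounds in which the agent disagrees with $\pi^l$ by $\tilde O(T^{11/12})$. Each disagreement costs at most one unit of regret.

Existing theory does not say how far this can be improved. The model is generally wrong at $x^l$, even if it is right at a global minimizer, so guarantees for correctly specified regression do not apply. Agnostic algorithms obtain $\tilde O(\sqrt T)$ regret, but they compete with a whole policy class, which is computationally hard. The fitted policy is a single policy that is easy to learn. We show that neither its statistical rate nor its polynomial-time rate is $\sqrt T$.

**Contributions.**

- For general models with margin exponent $\theta$ at $x^l$, we prove that the minimax regret is $\tilde\Theta(T^{2/(4+\theta)})$.
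- For linear models with Gaussian contexts, where $\theta=1$, we prove the rate $\tilde\Theta(n^{3/5}T^{2/5})$. The lower bound holds even when the fitted policy is optimal among all policies.
- For the same Gaussian problem, we prove that polynomial-time algorithms suffer $\Omega(n^{1/3}T^{2/3}/\log^2 n)$ regret, assuming sub-exponential hardness of learning with errors (LWE). Uniform exploration followed by one IPS gradient step achieves $O(n^{1/3}T^{2/3})$. The bound is therefore tight in both $n$ and $T$ up to logarithms.
- We extend both Gaussian lower bounds to models satisfying realizability and all the regularity assumptions of Zhu et al.

**Related Work.** Correctly specified linear models admit logarithmic regret under margin and diversity conditions (Goldenshluger and Zeevi 2013). Under misspecification, regression-based methods compete with the optimal policy at the price of a term linear in $T$ (Foster and Rakhlin 2020; Foster et al. 2020). Krishnamurthy, Hadad, and Athey (2021) build such a method around the best fit under uniform actions, that is, the global minimizer of $F$. Banerjee and Gopalan (2023) study instances in which every reweighted least-squares fit gives the optimal policy.

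EXP4 (Auer et al. 2002) and its oracle-based successors (Agarwal et al. 2014) obtain $\tilde O(\sqrt T)$ regret against a policy class. Girard et al. (2025) obtain faster rates under an error bound involving the true policy values. Our margin condition concerns only the fitted predictions.

Our hardness proof uses continuous LWE (Bruna et al. 2021; Gupte, Vafa, and Vaikuntanathan 2022). That problem underlies the hardness of learning periodic neurons (Song, Zadik, and Bruna 2021) and of agnostically learning Gaussian halfspaces (Tiegel 2023; Diakonikolas, Kane, and Ren 2023). From the last paper we take the idea that a periodic label correlates with a halfspace. In those results the hidden direction cannot be found efficiently. Here it can be, and the task is to show that finding it costs too much reward. Computational barriers in other interactive problems appear in Golowich, Moitra, and Rohatgi (2024) and Brukhim et al. (2025).

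**Organization.** We first state the assumptions and the algorithm, and then give the upper and lower bounds. All proofs are in the appendixes.

## The Problem Formulation

**Notation.** Norms are Euclidean and logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\operatorname{gap}(d;x)$ for the difference between the two largest entries of $f(d;x)$. The history includes the agent's random seed, so the history before round $t$ determines a map $\pi_t$ from contexts to actions.

**Assumption 1 (Local Regularity).** The agent is given a ball $\mathcal X\subset\mathbb R^{n_x}$ containing $x^l$. On $\mathcal X$, the function $F$ is $\alpha$-strongly convex, and the gradients of $f_a(d;x)$ and $(f_a(d;x)-r)^2$ have norm at most $M$.

**Assumption 2 (Margin).** For some $\theta,C_0>0$ and all $t>0$, we have $\Pr(\operatorname{gap}(d;x^l)\le t)\le C_0t^\theta$.

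**Remark 1.** Assumption 1 describes the situation after SGD has been captured by a local minimizer, as in Theorem 1 of Zhu et al. Assumption 2 quantifies their requirement that the largest prediction be unique. Neither assumption requires $f(\cdot\,;x^l)$ to be close to $\mu$.

Our sharpest results concern a case in which optimization is trivial.

**Definition 2 (The Gaussian Problem).** Let $K=2$, $d\sim N(0,I_n)$ with $n\ge3$, and $f_a(d;x)=\frac12+\langle x_a,d\rangle$. Put
$$h=\mu_1-\mu_2,\qquad w=\mathbb E[d\,h(d)].$$
The class $\mathcal G_n$ consists of all reward distributions with $\|w\|\ge1/10$.

Here $F(x)=\|x-x^l\|^2+\text{const}$, where $x^l_a=\mathbb E[d\,\mu_a(d)]$. The fitted policy is unique, and it plays action 1 exactly when $\langle w,d\rangle\ge0$. Since $\Pr(|\langle w,d\rangle|\le t)\le 8t$, Assumption 2 holds with $\theta=1$.

## The Proposed Method

After some exploration, the agent knows the action of $\pi^l$ except in a thin band around the decision boundary. Inside the band it only needs to earn as much as $\pi^l$, and an experts algorithm can do this without identifying $\pi^l$. Treating large-gap contexts separately follows Goldenshluger and Zeevi (2013) and margin-based active learning (Balcan, Broder, and Zhang 2007).

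> **Algorithm 1: Explore-then-hedge**
>
> **Input:** an exploration length $N$, a width $\rho$, and a finite policy set $\Pi$.
>
> 1. Play uniformly for $N$ rounds and compute an estimate $\hat x$ of $x^l$.
> 2. Set $B=\{d:\operatorname{gap}(d;\hat x)\le\rho\}$.
> 3. In each later round, play $\pi_{\hat x}(d_t)$ if $d_t\notin B$. Otherwise pass the round to EXP4 with experts $\Pi$.

Taking $B$ to be empty gives explore-then-commit.

**Estimation.** Under Assumption 1, we run SGD projected onto $\mathcal X$, with step size $1/(\alpha t)$ and IPS gradient $K\nabla(f_{a_t}(d_t;x)-r_t)^2$. In the Gaussian problem we use
$$\hat x_a=\frac2N\sum_{t\le N}\mathbf 1\{a_t=a\}\big(r_t-\tfrac12\big)d_t .$$
This is one step of size $1/2$ from the origin along the averaged negative IPS gradient.

**Action Selection.** The next lemma separates the costs of the three kinds of rounds.

**Lemma 1.** Let $d$ be a fresh context and fix $\pi\in\Pi$. Algorithm 1 satisfies
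$$\begin{aligned}R_T\le{}& N+T\Pr\big(d\notin B,\ \pi_{\hat x}(d)\ne\pi^l(d)\big)+T\Pr\big(\pi(d)\ne\pi^l(d)\big)\\&+2\sqrt{KT\Pr(d\in B)\log|\Pi|}.\end{aligned}$$

## Theoretical Analysis

**Statistical Limits.** We begin with general models, treating $K$, $n_x$ and the constants in the assumptions as fixed.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 achieves $R_T=\tilde O(T^{2/(4+\theta)})$. For every $\theta>0$ there is a choice of the constants for which every algorithm has worst-case regret $\Omega(T^{2/(4+\theta)})$.

For the Gaussian problem we also determine the dependence on the dimension.

**Theorem 2.** Let $T\ge n$. On every instance in $\mathcal G_n$:

1. Algorithm 1 achieves $R_T=O(n^{3/5}T^{2/5}\log T)$.
2. Explore-then-commit achieves $R_T\le12\,n^{1/3}T^{2/3}$, using $O(n)$ time per round.

Part 2 is the usual analysis of uniform exploration (compare Langford and Zhang 2007).

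**Theorem 3.** There are absolute constants $c,C>0$ with the following property. If $T\ge Cn$, every algorithm has $R_T\ge c\,n^{3/5}T^{2/5}$ on some instance in $\mathcal G_n$ whose fitted policy is optimal among all policies.

**Computational Limits.** Algorithm 1 uses exponentially many experts. Our main theorem shows that its advantage over explore-then-commit is unavailable in time polynomial in $n$ and $T$. As in the literature on continuous LWE, algorithms may compute with real numbers and sample Gaussians.

**Assumption 3 (Sub-exponential LWE; Diakonikolas, Kane, and Ren 2023, Assumption 2.3).** Consider LWE in dimension $\ell$ with a uniform secret, a polynomially bounded modulus, and discrete Gaussian noise of width $c\sqrt\ell$ for a sufficiently large constant $c$. For every $\beta\in(0,1)$, no algorithm using $2^{O(\ell^\beta)}$ samples and time distinguishes it from uniform with advantage $2^{-O(\ell^\beta)}$.

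**Theorem 4.** Suppose Assumption 3 holds. Fix a rational $p>1$ and let $T=\lceil n^p\rceil$. No polynomial-time algorithm satisfies
$$R_T\le\frac{n^{1/3}T^{2/3}}{22\log^2n}$$
on all of $\mathcal G_n$ for all large $n$. In particular, none has regret $\operatorname{poly}(n)\,T^{2/3-\epsilon}$ for a constant $\epsilon>0$.

**Remark 2.** In the hard instance, the reward oscillates rapidly in a band of width $(n/T)^{1/3}$. The fitted boundary is aligned with the oscillation, so $\pi^l$ earns a small premium there. To an efficient agent the oscillation looks like noise until the boundary has been located. The boundary can be located by playing a bad action outside the band, but this costs more than the whole band can repay.

**Realizable Models.** The linear model is misspecified on our hard instances. Realizability elsewhere in the parameter space does not remove the difficulty.

**Proposition 1.** For each of the finite families of instances used to prove Theorems 3 and 4, there are a model $f$ and a ball $\mathcal X$ with the following properties on every instance of the family.

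1. The model is realizable and satisfies Assumptions 2–5 of Zhu et al. That is, $F$ is bounded, smooth and strict saddle with a Lipschitz Hessian, the model and loss gradients are bounded, and ties have probability zero at all local minimizers.
2. Our Assumptions 1 and 2 hold with $\theta=1$ at the local minimizer in $\mathcal X$.
3. The fitted policy at that minimizer differs from the policy of Definition 2 with probability $O(T^{-7/4})$.

All constants are polynomial in $n$ and $\log T$. Hence both lower bounds hold, with smaller constants, against the minimizer in $\mathcal X$.

## Conclusions and Future Work

For a fitted model with margin exponent one, the best regret exponent is $2/5$ without computational limits. Under Assumption 3 it is $2/3$ in polynomial time. The analysis of SSGD-SCB therefore leaves room for improvement, but no efficient optimizer, clustering of contexts or exploration bonus can take its worst-case exponent below $2/3$.

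Our bounds are minimax, so the hard instances depend on $T$. We have proved the computational bound only for $\theta=1$, and the fitted policy in that construction is not optimal inside the band. It would be interesting to know whether the Gaussian problem stays hard when the fitted policy is promised to be optimal.

# Appendixes

## A. Proofs of Lemma 1 and Theorems 1 and 2

**Proof of Lemma 1.** The first two terms cover the exploration rounds and the rounds outside $B$. Inside $B$, replacing the comparator $\pi^l$ by $\pi$ costs at most the third term.

Condition on $\hat x$ and on all later contexts. This fixes the number $T_B$ of rounds passed to EXP4. With learning rate $\sqrt{\log|\Pi|/(jK)}$ in its $j$-th round, EXP4 has expected regret at most $2\sqrt{KT_B\log|\Pi|}$ against each expert (Bubeck and Cesa-Bianchi 2012, Theorem 4.2). Jensen's inequality gives the last term. ∎

**Proof of Theorem 1.** *Upper bound.* The IPS gradients are unbiased and have norm at most $KM$. For an $\alpha$-strongly convex objective, Proposition 1 of Rakhlin, Shamir, and Sridharan (2012) then gives, with probability at least $1-1/T$,
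$$\|\hat x-x^l\|\le\varepsilon:=C(KM/\alpha)\sqrt{\log T/N},$$
where $C$ is absolute. Set $\rho=2M\varepsilon$. On this event every prediction at $\hat x$ is within $M\varepsilon$ of the prediction at $x^l$. So $\pi_{\hat x}=\pi^l$ outside $B$, and $\operatorname{gap}(d;x^l)\le2\rho$ inside $B$. Hence $\Pr(d\in B)\le C_0(2\rho)^\theta+1/T$.

Let $\Pi$ consist of the greedy policies of a minimal $T^{-1/\theta}$-net of $\mathcal X$. Then $\log|\Pi|=O(\log T)$. By Assumption 2, some $\pi\in\Pi$ differs from $\pi^l$ with probability $O(1/T)$. Lemma 1 gives
$$R_T\le N+\tilde O\big(1+\sqrt{TN^{-\theta/2}}\big).$$
Take $N=\lceil T^{2/(4+\theta)}\rceil$.

*Lower bound.* Let $\varepsilon=T^{-1/(4+\theta)}$ and $q=\varepsilon^\theta$. Take $T$ large enough that $\varepsilon\le1/8$ and $q\le1/2$. Let $d\sim\operatorname{Bernoulli}(q)$, $\mathcal X=[-1,1]$, $f_1(d;x)=(1+d)/4+x$, and $f_2=\mu_2=1/2$. Define two instances with Bernoulli rewards by
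$$\mu_1^\pm(0)=\tfrac14\pm\varepsilon,\qquad\mu_1^\pm(1)=\tfrac12\pm\varepsilon^2.$$
Then $F(x)=(x-x^l)^2+\text{const}$ with $x^l=\pm((1-q)\varepsilon+q\varepsilon^2)$. The fitted policy is optimal. Its gap is at least $1/8$ at $d=0$ and at least $\varepsilon/2$ at $d=1$, so Assumption 2 holds with $C_0=8^\theta$.

Let $P_\pm$ be the laws of the history and $R_\pm$ the regrets. Each play of action 1 at $d=0$ costs at least $1/8$. The chain rule therefore gives
$$\mathrm{KL}(P_+\|P_-)=O(\varepsilon^2R_++Tq\varepsilon^4)=O(\varepsilon^2R_++1).$$
Either $R_+\ge\varepsilon^{-2}$, or this divergence is $O(1)$. In the second case, the Bretagnolle–Huber inequality gives $P_+(\pi_t(1)=2)+P_-(\pi_t(1)=1)=\Omega(1)$ for every $t$. Then $R_++R_-=\Omega(Tq\varepsilon^2)=\Omega(\varepsilon^{-2})$. ∎

**Proof of Theorem 2.** The vector $\hat w=\hat x_1-\hat x_2$ is an average of $N$ independent vectors with mean $w$. Each is $d_t$ times a scalar in $[-1,1]$. Thus $\mathbb E\|\hat w-w\|^2\le n/N$, and each summand is sub-Gaussian in every direction with an absolute constant. A union bound over a $1/2$-net of the sphere gives, with probability at least $1-1/T$,
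$$\|\hat w-w\|\le\varepsilon:=C\sqrt{(n+\log T)/N}.$$

For part 1, set $\rho=\varepsilon\sqrt{2\log T}$. With probability at least $1-3/T$, a fresh context satisfies $|\langle\hat w-w,d\rangle|\le\rho$. On that event, $d\notin B$ implies $\pi_{\hat x}(d)=\pi^l(d)$, and $d\in B$ implies $|\langle w,d\rangle|\le2\rho$. Hence $\Pr(d\in B)\le16\rho+3/T$.

Let $\Pi$ be the halfspaces whose normals form a $1/T$-net of the sphere, with $|\Pi|\le(3T)^n$. Two such halfspaces disagree with probability equal to their angle divided by $\pi$. So some member of $\Pi$ differs from $\pi^l$ with probability at most $1/T$. Lemma 1 gives
$$R_T\le N+O\big((nT)^{1/2}(n/N)^{1/4}\log T\big).$$
Take $N=\lceil n^{3/5}T^{2/5}\rceil$.

For part 2, the angle formula bounds the probability that $\pi_{\hat x}$ and $\pi^l$ disagree by $\|\hat w-w\|/\|w\|$. Thus $R_T\le N+10T\sqrt{n/N}$. Take $N=\lceil n^{1/3}T^{2/3}\rceil$. ∎

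## B. Detailed Proof of Theorem 3

Write $d=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. For a unit vector $u\in\mathbb R^{n-1}$, let $z=\langle u,y\rangle$. Set
$$\varepsilon=(n/T)^{1/5},\qquad c_1=10^{-5},\qquad\Delta=c_1\varepsilon^2.$$
Choose $C$ so large that $T\ge Cn$ implies $\varepsilon\le1/16$ and $\Pr(|z|\ge1/\varepsilon)\le\Delta^2\varepsilon/2$.

**The instances.** Rewards are Bernoulli, with $\mu_2=1/2$ and $\mu_1=1/2+h_u$, where
$$h_u(d)=\operatorname{sign}(s+\varepsilon z)\cdot\begin{cases}1/4,&s\ge1,\\ \Delta e^{-|s|/\varepsilon},&|s|<1,\\ 1/4-\kappa\operatorname{sign}(z),&s\le-1.\end{cases}$$
We now choose $\kappa\in[0,2\varepsilon]$ so that the fitted policy is optimal. Put
$$h_0=\tfrac14\operatorname{sign}(s)\mathbf 1\{|s|\ge1\},\qquad \bar h_u=h_0+\kappa\operatorname{sign}(z)\mathbf 1\{s\le-1\}.$$
On $|s|\ge1$, the functions $h_u$ and $\bar h_u$ differ only if $|z|\ge1/\varepsilon$. Therefore
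$$\mathbb E(h_u-\bar h_u)^2\le\varphi(0)\Delta^2\varepsilon+\Pr(|z|\ge1/\varepsilon)\le\Delta^2\varepsilon. \tag{1}$$

We have $\mathbb E[s\bar h_u]=\varphi(1)/2$ and $\mathbb E[z\bar h_u]=\kappa\sqrt{2/\pi}\,\Phi(-1)$. Both $\varphi(1)/2$ and $\sqrt{2/\pi}\,\Phi(-1)$ lie in $(0.12,0.13)$. By (1) and Cauchy–Schwarz, $\mathbb E[(z-\varepsilon s)h_u]$ is within $\varepsilon^2$ of $\mathbb E[(z-\varepsilon s)\bar h_u]$. It is thus negative at $\kappa=0$ and positive at $\kappa=2\varepsilon$. Choose a root $\kappa$, which by symmetry works for every $u$.

The components of $y$ orthogonal to $u$ are independent of $h_u$. Hence $w=\mathbb E[sh_u]\,(1,\varepsilon u)$, and $\mathbb E[sh_u]\ge0.12-\varepsilon^2>1/10$. The instance lies in $\mathcal G_n$. Its fitted policy $\pi^u$ plays action 1 exactly when $s+\varepsilon z\ge0$, which is optimal.

**A packing.** Extend $\{\pm e_1,\pm e_2\}$ to a maximal set $\mathcal U$ of unit vectors with pairwise inner products at most $1/2$. The caps $\{u':\langle u,u'\rangle>1/2\}$, for $u\in\mathcal U$, cover the sphere. Each has measure at most $e^{-(n-1)/8}$. So $\log|\mathcal U|\ge\max\{\log4,\ n/12\}$.

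Define the pseudometric $D(\pi,\pi')=\Pr(|s|\le\varepsilon,\ \pi(d)\ne\pi'(d))$. For distinct $u,u'\in\mathcal U$, the policies $\pi^u$ and $\pi^{u'}$ disagree whenever $|s|\le\varepsilon$, $\langle u,y\rangle>1$ and $\langle u',y\rangle<-1$. By Slepian's inequality, the joint probability of the last two conditions is smallest at correlation $1/2$, where it is positive. Hence $D(\pi^u,\pi^{u'})\ge c_2\varepsilon$ for an absolute $c_2>0$.

**Small regret reveals little information.** Let $P_u$ and $P_0$ be the laws of the history under $h_u$ and $h_0$. Let $R_u$ be the regret under $h_u$, and let $Q$ count the rounds with $s_t\le-1$ and $a_t=1$. Each such round costs at least $1/8$ unless $|z_t|\ge1/\varepsilon$. Thus $\mathbb E_uQ\le8R_u+T\Delta^2\varepsilon$.

The reference means lie in $[1/4,3/4]$, so each Bernoulli divergence is at most $16/3$ times the squared difference of means. The chain rule and (1) give
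$$\mathrm{KL}(P_u\|P_0)\le11\big(\kappa^2\,\mathbb E_uQ+T\Delta^2\varepsilon\big)\le352\,\varepsilon^2R_u+22c_1^2n.$$

If some $R_u$ exceeds $c_1n/\varepsilon^2=c_1n^{3/5}T^{2/5}$, the theorem holds. Otherwise all these divergences are at most $n/250$. By Fano's inequality, every estimator of a uniformly random $u\in\mathcal U$ then errs with probability at least $1/4$.

Apply this to the estimator that minimizes $D(\pi_t,\pi^{u'})$ over $u'\in\mathcal U$. When it errs, $D(\pi_t,\pi^u)\ge c_2\varepsilon/2$. Since $|h_u|\ge\Delta/e$ on $|s|\le\varepsilon$, the average of $R_u$ over $\mathcal U$ is at least
$$T\cdot\frac14\cdot\frac{c_2\varepsilon}{2}\cdot\frac\Delta e=\frac{c_1c_2}{8e}\,n^{3/5}T^{2/5}.\qquad∎$$

## C. Detailed Proof of Theorem 4

We use the following published result.

**Fact 1 (Diakonikolas, Kane, and Ren 2023, Proposition 2.4).** Under Assumption 3 there is an explicit sequence $\gamma_j=\Theta(\log j)$ with the following property. Consider polynomially many samples $(y_t,\psi_t)$ with $y_t\sim N(0,I_j)$, in one of two cases.

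- *Planted:* $\psi_t=\gamma_j\langle u,y_t\rangle+\xi_t \bmod 2\pi$, where $u$ is a single uniform unit vector and the $\xi_t\sim N(0,1)$ are independent.
- *Null:* the $\psi_t$ are uniform and independent of everything else.

No polynomial-time algorithm distinguishes the cases with advantage $j^{-O(1)}$ for all large $j$.

This is their proposition with $k=\lceil\log j\rceil$ and noise parameter $k^{-2}$, rescaled to standard Gaussians and period $2\pi$. The rescaled noise has variance $o(1)$. Adding independent noise to reach variance one can only make distinguishing harder.

**The instances.** Throughout, $p$ is fixed and $n\to\infty$. Write $d=(s,y)$ with $y\in\mathbb R^m$ and $m=n-1$. Set
$$L=\log n,\quad \rho=(n/T)^{1/3},\quad \nu=L^2/\rho,\quad \kappa=7/\nu,\quad N_0=\lceil\rho T\rceil,\quad \gamma=2\gamma_{n-2}.$$
Then $\gamma=\Theta(L)$, $\rho L\to0$, and $\nu$ is polynomial in $n$.

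For $v\in\mathbb R^m$, let $Z=\langle v,y\rangle$. In instance $v$, action 2 always pays $1/2$. Action 1 pays as follows.

| Region | Reward of action 1 |
|---|---|
| $s>\rho$ | $1$ |
| $-\rho\le s\le\rho$ | Bernoulli with mean $\frac12+\frac14\sin(\nu s+Z)$ |
| $s<-\rho$ | $\frac14\mathbf 1\{o\ge0\}$, where $o\sim N(\kappa Z,1)$ |

Call a round with $s_t<-\rho$ and $a_t=1$ a *probe*. Let $\pi^0$ be the baseline policy that plays action 1 exactly when $s>\rho$.

Lemma 2 shows that the fitted policy beats the baseline. Lemma 3 shows that an agent can keep up only by profiting in the band before it exceeds $N_0$ probes. Lemma 4 turns such a profit into a distinguisher.

**Lemma 2.** For large $n$ and all $v$ with $\gamma/2\le\|v\|\le3\gamma$, instance $v$ lies in $\mathcal G_n$. Its fitted policy earns at least $1/(11\nu)$ more per round than $\pi^0$.

*Proof.* Write $w=(w_s,w_y)$. The mean of $h$ given $s$ is $1/2$ for $s>\rho$ and $-3/8$ for $s<-\rho$. So
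$$w_s=\tfrac78\varphi(\rho)+O(\rho^2)=\tfrac78\varphi(0)+O(\rho^2)>\tfrac1{10}.$$
Gaussian integration by parts in $y$ gives
$$w_y=\frac v4\left(\frac{\Phi(-\rho)\,\kappa\,\varphi(0)}{\sqrt{1+\kappa^2\|v\|^2}}+\mathbb E\big[\mathbf 1\{|s|\le\rho\}\cos(\nu s+Z)\big]\right).$$
For every real $b$,
$$|\mathbb E\cos(b+Z)|\le e^{-\|v\|^2/2}=e^{-\Theta(L^2)}, \tag{2}$$
which is smaller than every inverse polynomial in $n$. Also $\kappa\|v\|=O(\rho)$. It follows that $w_y=\frac78\varphi(0)(1+O(\rho))\,v/\nu$. The fitted policy therefore plays action 1 exactly when
$$s\ge s_0:=-\lambda Z/\nu,$$
where $\lambda=1+O(\rho)$ does not depend on the context.

Since $\nu\rho=L^2$, we have $|s_0|\le\rho$ except with probability $e^{-\Omega(L^2)}$. Given $y$ with $|s_0|\le\rho$, integration by parts in $s$ shows that the advantage over $\pi^0$ is
$$\frac14\int_{s_0}^{\rho}\varphi(s)\sin(\nu s+Z)\,ds=\frac{\varphi(0)}{4\nu}\Big[\cos\big((1-\lambda)Z\big)-\cos(\nu\rho+Z)+O(\rho^2)\Big].$$
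The first cosine has mean $e^{-(1-\lambda)^2\|v\|^2/2}=1-o(1)$. The second has mean $o(1)$ by (2). The expected advantage is thus $(\varphi(0)+o(1))/(4\nu)$, and $\varphi(0)/4>1/11$. ∎

Let $\tau$ be the round of probe number $N_0+1$, with $\tau=T+1$ if there is no such probe. Define the observable quantity
$$G=\sum_{t<\tau}\mathbf 1\{a_t=1,\ |s_t|\le\rho\}\big(r_t-\tfrac12\big).$$
Write $\mathbb E_v$ for expectation in instance $v$.

**Lemma 3.** For $v$ as in Lemma 2, every agent has $R_T\ge T/(11\nu)-\mathbb E_vG$.

*Proof.* Compare the agent with $\pi^0$. The agent gains nothing when $s_t>\rho$, and each probe loses at least $1/4$. The expected loss from probes is therefore at least $\frac14N_0\Pr(\tau\le T)$.

The expected gain in the band before round $\tau$ is $\mathbb E_vG$. The event $\{\tau<t\}$ is independent of $d_t$, and the band has probability at most $\rho$. So the expected gain in the band after round $\tau$ is at most $\frac14\rho T\Pr(\tau\le T)$. This does not exceed the loss from probes.

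The agent's total advantage over $\pi^0$ is thus at most $\mathbb E_vG$. Now apply Lemma 2. ∎

The reduction must answer $N_0$ adaptively chosen probes without knowing $v$. We do this by moving part of the observation noise onto the secret. For a fixed matrix of observations, this Gaussian decomposition appears in the study of LWE with leakage (Brakerski and Döttling 2020). We need a sequential version.

**Lemma 4.** Let $\sigma^2=\gamma^2/m$, and let $\bar G$ be the average of $\mathbb E_vG$ over $v\sim N(0,2\sigma^2I_m)$. For every polynomial-time agent there is a polynomial-time simulator with the following property. Given $T$ samples from Fact 1 in dimension $m-1$, it outputs $\tilde G\in[-T/2,T/2]$ such that

- $\mathbb E\tilde G=0$ in the null case, and
- $|\mathbb E\tilde G-\bar G|\le Te^{-\Omega(n)}$ in the planted case.

*Proof.* *Step 1: making the secret Gaussian.* Draw $\Lambda$ distributed as the norm of a $N(0,\sigma^2I_m)$ vector. If $\Lambda<\gamma/2$, which has probability $e^{-\Omega(n)}$, output zero. Otherwise append an independent standard normal coordinate $g_t$ to each $y_t$, and add $\sqrt{\Lambda^2-\gamma^2/4}\,g_t$ to $\psi_t$. Then apply one uniformly random rotation to all the vectors.

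Null samples remain null. Up to total variation distance $e^{-\Omega(n)}$, planted samples become
$$y_t\sim N(0,I_m),\qquad\psi_t=\langle v'',y_t\rangle+\xi_t\bmod2\pi,\qquad v''\sim N(0,\sigma^2I_m).$$
We analyze this ideal distribution from now on.

*Step 2: rounds other than probes.* Draw $v'\sim N(0,\sigma^2I_m)$. The simulated instance will be $v=v'+v''$. In round $t$, draw $s_t\sim N(0,1)$ and show the agent $(s_t,y_t)$. Return the constant rewards directly. For action 1 in the band, return a Bernoulli reward with mean
$$\tfrac12+\tfrac{\sqrt e}{4}\sin\big(\nu s_t+\langle v',y_t\rangle+\psi_t\big)\in[0,1].$$
In the planted case the argument of the sine is $\nu s_t+\langle v,y_t\rangle+\xi_t$ modulo $2\pi$. Since $\mathbb E\sin(b+\xi_t)=e^{-1/2}\sin b$, this reward has the correct law for instance $v$.

*Step 3: probes.* Let the rows of $Y_j$ be the vectors $y$ of the first $j$ probes, and put
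$$\Sigma_j=I_j-2\kappa^2\sigma^2Y_jY_j^\top.$$
When probe $j$ is requested, halt if $j>N_0$ or if $\Sigma_j$ is not positive definite. Otherwise draw $\eta_j$ from the conditional law of the last coordinate of $N(0,\Sigma_j)$, given that the earlier coordinates equal $\eta_1,\dots,\eta_{j-1}$. For the probed vector $y$, set
$$o_j=2\kappa\langle v',y\rangle+\eta_j,$$
and return $\frac14\mathbf 1\{o_j\ge0\}$. When the run halts or ends, output as $\tilde G$ the sum defining $G$, taken over the completed rounds.

*Step 4: the planted case.* We have $2v'=v+\zeta$, where $\zeta=v'-v''\sim N(0,2\sigma^2I_m)$ is independent of $v$. Condition on $v$, all contexts, the agent's seed, the noises $\xi_t$, and the uniform variables used to draw band rewards. These are jointly independent of $\zeta$. Given them, both the choice of the next probe and the decision to halt are functions of the earlier values $o_i$.

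Fix a sequence $o=(o_1,\dots,o_J)$ after which the run halts or ends. It determines $Y=Y_J$. Each $\Sigma_j$ is a leading block of $\Sigma_J$. So, given $\zeta$, the conditional densities from Step 3 multiply to the density of $N(\kappa Y(v+\zeta),\Sigma_J)$ at $o$.

Now integrate over $\zeta$, holding $o$ and hence $Y$ fixed. The result is the density at $o$ of
$$N\big(\kappa Yv,\ \Sigma_J+2\kappa^2\sigma^2YY^\top\big)=N(\kappa Yv,I_J).$$
This is also the density of the same sequence in the real instance. The simulated run therefore has exactly the law of a real run subject to the same halting rule.

It remains to bound the probability of halting because some $\Sigma_j$ is not positive definite. A standard Gaussian $N_0\times m$ matrix has operator norm above $\sqrt{N_0}+\sqrt m+b$ with probability at most $e^{-b^2/2}$. Take $b=2\sqrt{N_0\log T}$, and use a union bound over the at most $T^{N_0}$ sets of $N_0$ rounds. Since $m\le N_0$, except with probability $T^{-N_0}$ every possible $Y_j$ with $j\le N_0$ satisfies $\|Y_j\|_{\rm op}^2\le16N_0\log T$. In that event,
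$$2\kappa^2\sigma^2\|Y_j\|_{\rm op}^2=O\Big(\frac{\rho^2}{L^4}\cdot\frac{L^2}{n}\cdot\rho TL\Big)=O(1/L)<1.$$
So every $\Sigma_j$ is positive definite, which proves the planted claim.

*Step 5: the null case.* The phase $\psi_t$ is used only to draw the reward of round $t$. It is uniform and independent of everything that precedes this draw. Every band reward therefore has conditional mean $1/2$, and $\mathbb E\tilde G=0$. ∎

**Proof of Theorem 4.** Let $\mathcal V$ be the finite set of $v\in T^{-3}\mathbb Z^m$ with $\gamma/2\le\|v\|\le3\gamma$. The bound in the theorem equals $T/(22\nu)$. Suppose a polynomial-time agent achieves it on $\mathcal V$ for all large $n$. By Lemma 3, $\mathbb E_vG\ge T/(22\nu)$ for every $v\in\mathcal V$.

A vector $v\sim N(0,2\sigma^2I_m)$ has norm in $[\gamma,2\gamma]$ except with probability $e^{-\Omega(n)}$. Such a vector is within $\sqrt n\,T^{-3}$ of a point of $\mathcal V$. Moving to that point changes the law of each round by $O(\sqrt n\,T^{-3})$ in total variation. It therefore changes $\mathbb E_vG$ by $O(\sqrt n/T)$. Hence $\bar G\ge T/(23\nu)$ for large $n$.

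Run the simulator and answer "planted" with probability $\frac12+\tilde G/T$. By Lemma 4, the advantage is at least $1/(23\nu)-e^{-\Omega(n)}$. This is inverse polynomial, contradicting Fact 1.

The last assertion of the theorem follows by taking $p$ large enough. ∎

## D. Realizable Models with a Strict Saddle $F(x)$

**Proof of Proposition 1.** In both families $\mu_2=1/2$. List the functions $\mu_1-\mu_2$ of the family as $h_1,\dots,h_J$, and let $w_k=\mathbb E[d\,h_k]$. Since $|h_k|\le1/2$, we have $\|w_k\|<0.4$.

**The model.** Let $b=\sqrt n+3\sqrt{\log T}$ and $\bar d=d\min\{1,b/\|d\|\}$. By symmetry, $\mathbb E[\bar d\bar d^\top]=c_bI$ for a scalar $c_b$. Put
$$\bar w_k=\mathbb E[\bar d\,h_k]/c_b,\qquad g_k=h_k-\langle\bar w_k,\bar d\rangle.$$
Each $g_k$ is orthogonal in $L^2$ to the coordinates of $\bar d$, and has $L^2$ norm at most $1/2$. Since $\Pr(\|d\|>b)\le T^{-9/2}$ and $n\le T$, Cauchy–Schwarz gives
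$$1-c_b=O(T^{-9/4}),\qquad\|\bar w_k-w_k\|=O(T^{-7/4}). \tag{3}$$

Fix a smooth function $\chi$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/3,1/3]$. Let $A$ be a large absolute constant. For $(x,x_0)\in\mathbb R^n\times\mathbb R$, with the sine applied coordinatewise, define
$$f_1=\tfrac12+\langle\sin x,\bar d\rangle+\sum_{k=1}^J\chi(x_0-k)\,g_k(d),\qquad f_2=\tfrac12+A\sin(\pi x_0).$$

Instance $k$ is realized at $(\arcsin\bar w_k,\,k)$. At most one term of the sum is nonzero, so the model and loss gradients are bounded by a polynomial in $n$ and $\log T$.

For the family of Theorem 4, we may instead index the instances by the positive integers whose binary expansions encode $v\in\mathcal V$. The model can then be evaluated in polynomial time to any inverse-polynomial accuracy, by estimating $\bar w_k$ from simulated contexts.

**The objective.** On instance $k$, orthogonality gives
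$$F=c_b\sum_{i=1}^n(\sin x_i-\bar w_{k,i})^2+\big[A^2\sin^2(\pi x_0)+q(x_0)\big]+\text{const},$$
where $q(x_0)=\mathbb E\big(\sum_j\chi(x_0-j)g_j-g_k\big)^2$.

The function $q$ and its first three derivatives are bounded by absolute constants. Moreover, $q$ is locally constant unless the distance from $x_0$ to $\mathbb Z$ lies in $[1/4,1/3]$. In that range, the derivative of $A^2\sin^2(\pi x_0)$ dominates $q'$ for large $A$. So the critical points of the bracket are the integers, which are minima, and the half-integers, which are maxima.

Since $|\bar w_{k,i}|\le1/2$, each function $(\sin x_i-\bar w_{k,i})^2$ has second derivative at least $3/2$ at its minima and at most $-1$ at its maxima.

Thus $F$ is a sum of one-variable functions $F_i$, each bounded together with its first three derivatives, and each satisfying $|F_i'|+|F_i''|\ge c$ for an absolute $c>0$. It follows that $F$ is bounded and smooth with a Lipschitz Hessian.

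To check the strict saddle property, suppose that $\|\nabla F\|$ is below a small absolute constant and that no Hessian eigenvalue is below $-c/4$. Then every $F_i''$ is at least $c/2$, so each coordinate is within $O(|F_i'|)$ of a minimizer of $F_i$. The point is therefore within $O(\|\nabla F\|)$ of a local minimizer of $F$. Around that minimizer, $F$ is strongly convex on a ball of absolute radius, as required.

**The fitted policy.** Take $x^l=(\arcsin\bar w_k,\,0)$. Within each family, the vectors $\bar w_k$ are $O((n/T)^{1/5})$ apart. So one ball $\mathcal X$ satisfies Assumption 1 for all instances, after enlarging $C$ in Theorem 3 if necessary.

At $x^l$ we have $f_1-f_2=\langle\bar w_k,\bar d\rangle$. By (3) and the angle formula, its greedy policy differs from that of Definition 2 with probability $O(T^{-7/4})$. The two regrets therefore differ by $O(T^{-3/4})$.

The direction of $d$ is independent of its norm, and its projection on a unit vector has density $O(\sqrt n)$. Also $\mathbb E[1/\|\bar d\|]=O(n^{-1/2})$. Together these give Assumption 2 with $\theta=1$.

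**Ties.** At any local minimizer of instance $k$, the difference $f_1-f_2$ is either $\langle\bar w_k,\bar d\rangle$ or $h_j+\langle\bar w_k-\bar w_j,\bar d\rangle$ for some $j$. The first is almost surely nonzero.

For the second, finitely many hyperplanes and the sphere $\|d\|=b$ cut $\mathbb R^n$ into open pieces. On each piece, $h_j$ agrees with an entire function that is not a linear form. Such a function cannot agree on an open set with $\langle a,d\rangle$ or with $b\langle a,d\rangle/\|d\|$, for any vector $a$. The difference is thus a nonzero analytic function on each piece, so it vanishes only on a null set. ∎
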